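# VARYING COEFFICIENT MODELS FOR NOISE-CONTAMINATED LONGITUDINAL DATA WITHOUT REPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Corrections for predictor measurement error in varying coefficient models usually require a known error variance, auxiliary data, or visits close enough in time to serve as replicates. We study the problem without any of these. The errors are assumed to be additive, to be independent of the concurrent predictors and response, and to have the same unknown distribution at all times. Their serial dependence is unrestricted, only the conditional mean of the response is modeled, and each subject may be seen just once. For one error-prone predictor, and under exponential moments, we give a necessary and sufficient condition for the coefficient functions to be identified under every such error process. With no other covariates, the only exception is a predictor whose higher cumulants stay proportional to its variance wherever the slope is nonzero. For several error-prone predictors we give sufficient rank conditions. Under these conditions, with a bounded number of noninformative visits, eight moments, and Hölder smoothness $s\ge1/2$, an estimator based on determinants attains the uniform rate $(\log n/n)^{s/(2s+1)}$ of error-free data. For any number of predictors we also find the minimax rate as a function of a measure $\lambda$ of identification strength. The rate has four regimes, and the estimator attains it without knowledge of $\lambda$.

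**Key words and phrases:** Characteristic function, identifiability, measurement error, minimax rate, sparse design, weak identification.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993); Hoover et al. (1998)) describe how a regression relation changes over time. When the predictors are measured with error, the usual smoothers are inconsistent. Corrected estimators are available if the error covariance is known or can be estimated from additional measurements (You, Zhou, and Chen (2006); Li and Greene (2008)), or if there are ancillary variables (Zhou and Liang (2009)).

Şentürk and Nguyen (2011) obtained a correction from the sparse longitudinal data themselves. Building on Yao, Müller, and Wang (2005) and Şentürk and Müller (2010), they wrote the coefficients in terms of covariance functions and recovered the error-free variances by smoothing raw covariances toward the diagonal. This device, like the noise variance estimator of Lin and Wang (2022), needs pairs of visits that are arbitrarily close and whose errors are uncorrelated. Their own application shows that both requirements matter. The calcium measurements were taken about five years apart, and errors in reported dietary intake are known to have a component that persists within a subject (Kipnis et al. (2003)). It is natural to ask whether the coefficient functions can be learned when no visit is a replicate of another.

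Earlier results on regression without replicates use further structure. Reiersøl (1950) proved that a slope is identified when the predictor is non-Gaussian and the regression error is *independent* of it. Erickson and Whited (2002), Schennach and Hu (2013), and Ben-Moshe (2021) developed this approach, which excludes heteroscedastic, binary, and count responses. Rigobon (2003) used changes in variance across regimes, and Meijer, Spierdijk, and Wansbeek (2017) used moment restrictions in panels, in both cases with a *constant* slope. Lewbel (1997), Ben-Moshe, D'Haultfœuille, and Lewbel (2017), and Miles, Valeri, and Coull (2024) constructed instruments from error-free covariates. Time cannot be such an instrument here, since every coefficient is an unknown function of it.

We use a different assumption, one that is already part of the model of Şentürk and Nguyen: the distribution of the measurement error is the same at all times. The distribution of the predictor typically changes with time, and this contrast can separate the two. We obtain three results.

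First, we give rank conditions under which all coefficient functions are identified from the conditional mean model alone, even with one visit per subject or with arbitrarily dependent errors. For one error-prone predictor with exponential moments the first of these conditions is also necessary, and we describe the exceptional distributions exactly. This is the counterpart of Reiersøl's theorem for varying coefficient models.

Second, under the rank conditions and moment and smoothness assumptions, we construct an estimator with the uniform rate of error-free data. For twice differentiable functions this rate is $(\log n/n)^{2/5}$. The bound in Theorem 1 of Şentürk and Nguyen (2011), which needs close visits but no such rank condition, is at best $n^{-1/4}$.

Third, since identification through distributional shape can be weak, we measure its strength and find the minimax rate, up to constants, all the way down to nonidentification.

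Section 2 presents the model and the identification results. The estimator and its rates are in Section 3, and the matching lower bound is in Section 4. Section 5 discusses the scope of the results. Regularity conditions and proofs are collected in the Appendix.

## 2. Identification in Multiple Varying Coefficient Models

### 2.1. Sparse data and the error model

Let $X(t)\in\mathbb R^p$ be the longitudinal predictors, $Z\in\mathbb R^q$ the cross-sectional predictors, and $Y(t)$ the response, for $t\in[0,1]$. We allow $q=0$. The model is

$$E\{Y(t)\mid X(t),Z\}=\beta_0(t)+\beta(t)^TX(t)+\alpha(t)^TZ=b(t)^TU(t),\tag{2.1}$$

where $U=(1,X^T,Z^T)^T$ and $b=(\beta_0,\beta^T,\alpha^T)^T$ have dimension $d=1+p+q$. Any independent mean zero error in the response is included in $Y$. The following conditions on the errors and the design hold throughout.

**(ME)** The recorded predictor is $W(t)=X(t)+\varepsilon(t)$. For each $t$, the vector $\varepsilon(t)$ has mean zero and is independent of $(X(t),Z,Y(t))$. Its distribution does not depend on $t$.

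**(SD)** There are $n$ independent and identically distributed subjects. Subject $i$ is seen at $N_i\le\bar N$ distinct times $T_{ij}$, and we observe these times, $Z_i$, $W_i(T_{ij})$, and $Y_i(T_{ij})$. The number and times of the visits are independent of $(X_i,Z_i,Y_i,\varepsilon_i)$. The expected number of visits in a set $I$ is $\int_If(t)\,dt$ for an unknown function $f$.

The coordinates of $\varepsilon(t)$ may be dependent, and nothing is assumed about dependence across time. Condition (SD) covers single visits and visits separated by a fixed gap. Assumptions (A) in the Appendix require eight moments, a nonsingular design, and Hölder smoothness of order $s\ge1/2$ for $b$, $f$, and certain moment functions. All bounds there are expressed through one constant $B$. The trajectories need not be smooth.

We say that $b$ is *identified* if every model that satisfies (2.1), (ME), (SD), and (A) for some $B$, and gives the same distribution of the data, has the same $b$.

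### 2.2. Covariance methods

Write $\widetilde U=(1,W^T,Z^T)^T=U+J\varepsilon$, which defines the $d\times p$ matrix $J$. For a variable $\zeta(t)$ recorded at a visit, put $m[\zeta](t)=f(t)E\zeta(t)$. For a symmetric $p\times p$ matrix $\Sigma$, let

$$\mathcal X_\Sigma=m[\widetilde U\widetilde U^T-J\Sigma J^T],\qquad \Xi=m[\widetilde UY],\qquad b_\Sigma=\mathcal X_\Sigma^{-1}\Xi,\qquad\beta_\Sigma=J^Tb_\Sigma.\tag{2.2}$$

Then $b=b_{\Sigma_0}$, where $\Sigma_0=\mathrm{var}\{\varepsilon(t)\}$. This is the covariance representation of Şentürk and Nguyen (2011) in uncentered form, and it shows that the only missing quantity is $\Sigma_0$.

Covariance smoothing obtains $\Sigma_0$ from the jump of the covariance surface of $W$ on the diagonal. When visits are separated by a gap there are no data near the diagonal. When $\varepsilon(t)$ contains a subject-level term, that term does not contribute to the jump.

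To see what can replace the jump, take $p=1$ and $q=0$, and let a superscript $C$ denote centering. With $\sigma^2=E\varepsilon^2$ and $\mu_3=E\varepsilon^3$, at every $t$ we have

$$E(Y^CW^C)=\beta(t)\{E(W^C)^2-\sigma^2\},\qquad E\{Y^C(W^C)^2\}=\beta(t)\{E(W^C)^3-\mu_3\}.$$

If $\beta(t)\neq0$, eliminating it confines $(\sigma^2,\mu_3)$ to a known line with slope $E(X^C)^3/E(X^C)^2$. Two times with different slopes determine $\sigma^2$. The next subsection extends this observation to several predictors and to the whole distribution.

### 2.3. A determinant representation

Let $u_0=1/(2B\sqrt d)$, and give $\Omega=[-u_0,u_0]^{p+q}$ the uniform probability measure. For $\omega=(u,v)\in\Omega$, set

$$e_\omega(t)=\exp[\mathrm i\{u^TX(t)+v^TZ\}],\qquad \tilde e_\omega(t)=\exp[\mathrm i\{u^TW(t)+v^TZ\}].$$

The error distribution enters through $\theta_0=(\Sigma_0,g_0)$, where

$$g_0(u)=E(\varepsilon e^{\mathrm iu^T\varepsilon})\big/E(e^{\mathrm iu^T\varepsilon}).$$

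For a candidate $\theta=(\Sigma,g)$, define

$$R_\theta(t,\omega)=\begin{pmatrix}\mathcal X_\Sigma(t)&\Xi(t)\\ m[\{\widetilde U-Jg(u)\}^T\tilde e_\omega](t)&m[Y\tilde e_\omega](t)\end{pmatrix},\qquad F_\theta=\det R_\theta.\tag{2.3}$$

The function $F_\theta$ depends only on $\theta$ and on what is observed at single visits.

Let $L(t)$ be the residual from the population linear regression of $X(t)$ on $(1,Z)$, and let $\Gamma(t)=\mathrm{var}\{L(t)\}$. The shape of the predictor distribution is summarized by

$$\kappa_t(\omega)=\Gamma(t)^{-1}E\{L(t)e_\omega(t)\}\big/Ee_\omega(t).$$

We always have $\kappa_t(\omega)=\mathrm iu+o(|\omega|)$ at the origin, and the remainder vanishes for Gaussian predictors.

**Proposition 1.** *Under Assumptions* (A), $R_{\theta_0}(b^T,-1)^T=0$, *and hence* $F_{\theta_0}=0$. *Whenever* $\mathcal X_\Sigma(t)$ *is nonsingular,*

$$F_\theta(t,\omega)=m[\tilde e_\omega](t)\,\det\mathcal X_\Sigma(t)\;\beta_\Sigma(t)^T\big\{g(u)-g_0(u)-(\Sigma-\Sigma_0)\kappa_t(\omega)\big\}.\tag{2.4}$$

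Thus a wrong value of $\Sigma$ can go undetected only if its effect is cancelled by a function of $u$ that depends on neither $t$ nor $v$.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for $L^2$ norms, and $\|\cdot\|_\infty$ for supremum norms, and we put $\|\theta\|^2=|\Sigma|^2+\|g\|^2$. Let $\Theta$ consist of the pairs with $\Sigma$ symmetric, $|\Sigma|\le B^2$, and $g:[-u_0,u_0]^p\to\mathbb C^p$ measurable with $|g|\le2B$. For a model $P$, let $\Theta_P$ be the subset on which $\mathcal X_\Sigma(t)\succeq I/(4B^2)$ for all $t$. The *identification strength* is

$$\lambda(P)=\inf_{\theta\in\Theta_P,\ \theta\ne\theta_0}\frac{\|F_\theta\|}{\|\theta-\theta_0\|}.\tag{2.5}$$

### 2.4. Identification

Call times $t_0,\dots,t_p$ *separating* if the following holds. Whenever $c_0,\dots,c_p\in\mathbb R^p$ are such that, near $\omega=0$, each $c_j^T\kappa_{t_j}$ is free of $v$ and $\sum_jc_j^T\kappa_{t_j}=0$, all the $c_j$ are zero. We consider two conditions.

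**(I1)** There are separating times $t_0,\dots,t_p$ such that any $p$ of the vectors $\beta(t_0),\dots,\beta(t_p)$ are linearly independent.

**(I2)** Every open subinterval of $[0,1]$ contains separating times.

Neither condition involves the errors, and (I2) does not involve the coefficients.

**Theorem 1.** *Suppose Assumptions* (A) *hold.*

(a) *Under* (I1), $\lambda(P)>0$, *and both* $b$ *and* $\Sigma_0$ *are identified.*

(b) *Under* (I2), $b$ *is identified, and there is a constant* $C_P$ *such that* $\|b_\Sigma-b\|_\infty\le C_P\|F_\theta\|$ *for all* $\theta\in\Theta_P$.

With one error-prone predictor there is a converse.

**Theorem 2.** *Let* $p=1$, *and suppose Assumptions* (A) *hold. Suppose also that each* $(X(t),Z)$ *has a finite moment generating function near the origin, and that* $\mathcal T=\{t:\beta(t)\ne0\}$ *is nonempty. The following are equivalent.*

(i) *For the given* $(X,Z,Y)$, *the function* $b$ *is identified under every error process that satisfies* (ME) *and has a finite eighth moment.*

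(ii) *Condition* (I1) *holds.*

(iii) *The following exceptional case does not occur:*

> **(E)** $L(t)$ *is independent of* $Z$ *for all* $t\in\mathcal T$, *and for every* $k\ge3$ *the ratio of the* $k$*th cumulant of* $L(t)$ *to its variance is constant on* $\mathcal T$.

*In case* (E) *there are two models, one with the given* $(X,Z,Y)$, *whose slopes differ at every point of* $\mathcal T$ *and under which the entire process* $(W,Z,Y)$ *has the same distribution.*

**Remark 1.** Take $q=0$ and $\mathcal T=[0,1]$. Case (E) includes Gaussian predictors, Poisson predictors, and predictors whose distribution changes only in location. It excludes every non-Gaussian location-scale family with exponential moments and nonconstant scale, because the $k$th cumulant varies as the $k$th power of the scale. For example, a gamma predictor is exceptional if only its shape parameter changes with age, but not if its scale changes. The relation between proportional cumulants and linearity of regression under contamination goes back to Lindley (1947) and Rao (1947). Theorem 2 shows that, under its assumptions, this is the only obstruction when the slope is an unknown function.

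**Remark 2.** For an example with general $p$, let $q=0$ and $X(t)=\mu(t)+a(t)\xi$, with $a>0$ continuous. Suppose that $\xi$ has independent coordinates whose cumulants of orders $2,\dots,p+2$ are finite and nonzero. Comparing Taylor coefficients in $\sum_jc_j^T\kappa_{t_j}=0$ gives $\sum_ja(t_j)^kc_j=0$ for $k=0,\dots,p$. This is a Vandermonde system, so times with distinct scales are separating. If $a$ is constant on no interval, (I2) holds and every coefficient function is identified.

## 3. Estimation Without Replicates

### 3.1. The estimation procedure

Each entry of (2.3) can be estimated by one-dimensional smoothing of the pooled visits. We use the piecewise polynomial smoother $\hat m$ of Appendix A.1, with bandwidths that are powers of two. The procedure uses $s$ and $B$, but not $\lambda(P)$.

1. ***Second moments.*** Using all subjects and a bandwidth of order $(\log n/n)^{1/(2s+1)}$, replace $m$ by $\hat m$ in (2.2) to obtain $\widehat{\mathcal X}_\Sigma$ and $\widehat\Xi$. Let $\widehat\Theta$ be the set of $\theta\in\Theta$ with $\widehat{\mathcal X}_\Sigma(t)\succeq I/(2B^2)$ for all $t$. If this set is empty, set all estimates to zero.

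2. ***Determinants.*** Form $2d+2$ disjoint groups of $\lfloor n/(2d+2)\rfloor$ subjects. For a bandwidth $h$, estimate $R_\theta$ twice, using a different group for each row of each copy. Call the two determinants $\widehat F^{(1)}_\theta$ and $\widehat F^{(2)}_\theta$.

3. ***Error parameters.*** Let $\hat\theta_h$ minimize $\widehat Q_h(\theta)=\mathrm{Re}\langle\widehat F^{(1)}_\theta,\widehat F^{(2)}_\theta\rangle$ over $\widehat\Theta$, to within $1/n$.

4. ***Bandwidth choice.*** Let $\mathcal H$ be the set of powers of two in $[n^{-2/(4s+1)},n^{-1/(2s+1)}]$, and put $z_h=1/(nh^{2s+1/2})$. Let $\hat h$ be the largest $h\in\mathcal H$ such that $\|\hat\theta_h-\hat\theta_{h'}\|\le2z_{h'}$ for all $h'\le h$ in $\mathcal H$. Set $\hat\theta=(\widehat\Sigma,\hat g)=\hat\theta_{\hat h}$.

5. ***Coefficient functions.*** Set $\hat b=\widehat{\mathcal X}_{\widehat\Sigma}^{-1}\widehat\Xi$.

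**Remark 3.** Sample splitting removes the bias that would come from multiplying an estimate by itself, as in the estimation of quadratic functionals (Bickel and Ritov (1988)). Step 4 is the rule of Lepski (1990). Ben-Moshe (2021) also integrates characteristic function equations over a continuum of arguments, for constant coefficients and independent regression errors.

### 3.2. Uniform rates

Let $\hat b^{\,\mathrm{or}}=\widehat{\mathcal X}_{\Sigma_0}^{-1}\widehat\Xi$ be the estimator that knows the error covariance. Define

$$\tau_n=\Big(\frac{\log n}{n}\Big)^{s/(2s+1)},\qquad r_n(\lambda)=\min\Big\{1,\ \frac1{\lambda\sqrt n}+\frac1{n\lambda^{2+1/(2s)}}\Big\},$$

with $r_n(0)=1$.

**Theorem 3.** *Suppose Assumptions* (A) *hold.*

(a) *For every* $\epsilon>0$ *there are* $C$ *and* $n_0$, *depending only on* $\epsilon,p,q,s,B,\bar N$, *such that for* $n\ge n_0$, *with probability at least* $1-\epsilon$,

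$$\|\hat\theta-\theta_0\|+\|\hat b-\hat b^{\,\mathrm{or}}\|_\infty\le Cr_n\{\lambda(P)\},\qquad\|\hat b-b\|_\infty\le C\,[\tau_n+r_n\{\lambda(P)\}].$$

(b) *For a fixed model satisfying* (I1) *or* (I2), $\|\hat b-b\|_\infty=O_p(\tau_n)$. *Under* (I1), *both* $|\widehat\Sigma-\Sigma_0|$ *and* $\|\hat b-\hat b^{\,\mathrm{or}}\|_\infty$ *are* $O_p(n^{-1/2})$.

The rate $\tau_n$ is optimal even without measurement error (Stone (1982)). Under (I1), any limit theorem for $\hat b^{\,\mathrm{or}}$ at a rate slower than $n^{-1/2}$ holds for $\hat b$ as well. Not knowing the error covariance then has no first-order cost.

## 4. Optimality Under Weak Identification

None of the terms in Theorem 3(a) can be improved.

**Theorem 4.** *Fix* $p\ge1$, $q\ge0$, $s\ge1/2$, *and a design satisfying* (SD) *with* $f$ *positive and of Hölder class* $C^s$. *For every sufficiently large* $B$ *there are* $c,\lambda_0>0$ *such that, for all large* $n$ *and all* $\lambda\in(0,\lambda_0]$,

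$$\inf_{\tilde b}\sup_{P}P\big[\|\tilde b-b\|_\infty\ge c\{\tau_n+r_n(\lambda)\}\big]\ge\frac15,\qquad\inf_{\widetilde\Sigma}\sup_PP\big\{|\widetilde\Sigma-\Sigma_0|\ge c\,r_n(\lambda)\big\}\ge\frac15.$$

*The infima are over all estimators. The suprema are over the models with this design that satisfy Assumptions* (A) *and have* $\lambda(P)\ge\lambda$. *The bounds still hold if the errors are known to be Gaussian and independent across visits.*

The minimax rate for the coefficient functions is therefore as follows.

| Identification strength | Minimax rate |
|---|---|
| $(\sqrt n\,\tau_n)^{-1}\le\lambda\le\lambda_0$ | $\tau_n$ |
| $n^{-s/(2s+1)}\le\lambda\le(\sqrt n\,\tau_n)^{-1}$ | $(\lambda\sqrt n)^{-1}$ |
| $n^{-2s/(4s+1)}\le\lambda\le n^{-s/(2s+1)}$ | $(n\lambda^{2+1/(2s)})^{-1}$ |
| $\lambda\le n^{-2s/(4s+1)}$ | $1$ |

In particular, uniformly consistent estimation is possible if and only if $\lambda n^{2s/(4s+1)}\to\infty$.

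The second line is the rate familiar from weak instruments (Staiger and Stock (1997)). In the third, the change in the predictor distribution is below the accuracy $n^{-s/(2s+1)}$ with which a smooth function can be estimated, yet it still allows the measurement error to be corrected. A related phenomenon occurs with many weak instruments (Mikusheva and Sun (2022)). The last boundary is the detection rate of nonparametric testing (Ingster and Suslina (2003)), whose random sign construction we adapt to compare two mixtures.

## 5. Discussion

Time invariance of the error distribution can take the place of replication. This source of information complements covariance smoothing. Smoothing can handle Gaussian predictors, but needs close visits and serially uncorrelated errors. The present method needs neither, but cannot handle Gaussian predictors. Theorem 4 imposes no uniform smoothness on the trajectories, so it does not rule out faster rates when both sources are available.

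The results require that the response and predictors be recorded at the same visits. They do not cover errors whose distribution changes with time or with the true predictor. For $p\ge2$, conditions (I1) and (I2) are only shown to be sufficient. We have not treated adaptation to $s$, efficient weighting of the equations (2.3), or finite sample performance.

## Appendix

### A.1. Details on the smoother

Let $\ell$ be the largest integer smaller than $s$. For $h=2^{-k}$, divide $[0,1]$ into cells of length $h$. Let $\Pi_h$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are polynomials of degree at most $2\ell$ on each cell, and let $K_h$ be its kernel. Expansion in Legendre polynomials shows that $|K_h(t,t')|\le C/h$, and that $K_h(t,t')=0$ unless $t$ and $t'$ share a cell. In particular, $\Pi_h$ is bounded in the supremum norm on each cell.

For a set $\mathcal G$ of subjects, define

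$$\hat m[\zeta](t)=\frac1{|\mathcal G|}\sum_{i\in\mathcal G}\sum_{j=1}^{N_i}K_h(t,T_{ij})\,\zeta_i(T_{ij}).$$

By (SD), its expectation is $\Pi_hm[\zeta](t)$.

### A.2. Regularity conditions and proofs

The $C^s$ norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,\ell$ and the Hölder constant of order $s-\ell$ of the last of these. Let $s\ge1/2$, $B\ge1$, and $G(t)=E\{U(t)U(t)^T\}$. Assumptions (A) are the following.

**(A1)** $E|\widetilde U(t)|^8\le B^8$ and $EY(t)^8\le B^8$ for all $t$.

**(A2)** $f(t)\ge1/B$ and $G(t)\succeq I/B$ for all $t$.

**(A3)** The function $f$, and the entries of $b$, of $G$, and of $t\mapsto E\{U(t)e_\omega(t)\}$ for each $\omega\in[-1,1]^{p+q}$, have $C^s$ norm at most $B$.

Below, $c$ and $C$ denote positive constants that depend only on $p,q,s,B,\bar N$ and may change from line to line.

On $\Omega$ we have $|E\tilde e_\omega-1|\le|\omega|\,E|\widetilde U|\le1/2$. Since $E\tilde e_\omega=Ee_\omega\,Ee^{\mathrm iu^T\varepsilon}$, all three characteristic functions have modulus at least $1/2$ there. Hence $\kappa_t$ is bounded, and is continuous in $t$ uniformly on $\Omega$. Since $E|\varepsilon|^2\le B^2$, we also have $\theta_0\in\Theta$.

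**Proof of Proposition 1.** By (2.1) and (ME), $E\widetilde U\widetilde U^T=G+J\Sigma_0J^T$ and $E\widetilde UY=Gb$. With $D=\Sigma-\Sigma_0$, this gives $\mathcal X_\Sigma=f(G-JDJ^T)$ and

$$b_\Sigma-b=G^{-1}JD\beta_\Sigma=f\mathcal X_\Sigma^{-1}JD\beta.\tag{A.1}$$

Put $\mu_t=E(Ue_\omega)/Ee_\omega$. The same two conditions give

$$m[Y\tilde e_\omega]=m[\tilde e_\omega]\,b^T\mu_t,\qquad m[(\widetilde U-Jg)\tilde e_\omega]=m[\tilde e_\omega]\{\mu_t-J(g-g_0)\}.$$

The first assertion follows. Taking the Schur complement in (2.3),

$$F_\theta=m[\tilde e_\omega]\det\mathcal X_\Sigma\,\{\beta_\Sigma^T(g-g_0)-(b_\Sigma-b)^T\mu_t\}.$$

The partitioned inverse formula gives $J^TG^{-1}U=\Gamma^{-1}L$, so $J^TG^{-1}\mu_t=\kappa_t$. Substituting (A.1) proves (2.4). ∎

We record three consequences of these formulas. First, $\mathcal X_{\Sigma_0}\succeq I/B^2$, so $\theta_0\in\Theta_P$. Second, all the functions $m[\zeta]$ that occur in (2.3) have $C^s$ norm at most $C$. Third,

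$$|F_\theta|\ge c\,\big|\beta_\Sigma^T\{g-g_0-(\Sigma-\Sigma_0)\kappa_t\}\big|\qquad\text{for }\theta\in\Theta_P.\tag{A.2}$$

**Proof of Theorem 1.** *Positivity of $\lambda(P)$ under* (I1). Suppose that $\theta_k\in\Theta_P$, $\rho_k=\|\theta_k-\theta_0\|>0$, and $\|F_{\theta_k}\|/\rho_k\to0$. Write $(\theta_k-\theta_0)/\rho_k=(D_k,\gamma_k)$. Along a subsequence, $\rho_k\to\rho$, $D_k\to D$, and $\gamma_k\to\gamma$ weakly in $L^2$. Then $\beta_{\Sigma_k}$ converges uniformly to the continuous function $\beta_*=\beta_{\Sigma_0+\rho D}$, and (A.2) gives

$$\|\beta_*^T(\gamma_k-D\kappa)\|\to0.\tag{A.3}$$

It follows that $\beta_*(t)^T\gamma=\beta_*(t)^TD\kappa_t$ in $L^2(\Omega)$ for almost every $t$, and by continuity for every $t$.

Take the times in (I1), put $c_j=D\beta_*(t_j)$, and let $r$ be the number of nonzero $c_j$. Consider the real linear map $\Lambda x=x^T\gamma$ on $\mathbb R^p$. Each function $c_j^T\kappa_{t_j}$ lies in its range and is therefore free of $v$. Since the times are separating, $\Lambda$ has rank at least $r$.

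If $c_j=0$, then (A.1) gives $\beta_*(t_j)=\beta(t_j)$, so $\Lambda\beta(t_j)=0$ and $D\beta(t_j)=0$. If $r\ge1$, these $p+1-r$ vectors $\beta(t_j)$ are linearly independent, and the rank and nullity of $\Lambda$ add up to more than $p$. Hence $r=0$, and so $D=0$ and $\beta_*=\beta$.

By (I1) and continuity, $\int\beta\beta^Tdt$ is positive definite. Thus (A.3) implies $\|\gamma_k\|\to0$, which contradicts $|D_k|^2+\|\gamma_k\|^2=1$.

*The inequality under* (I2). Put $D=\Sigma-\Sigma_0$ and $y_\theta=D\beta_\Sigma$. By (A.1), $\|b_\Sigma-b\|_\infty\le B\|y_\theta\|_\infty$, and

$$D\beta=(I-DJ^TG^{-1}J)\,y_\theta,\qquad y_\theta=(I+fDJ^T\mathcal X_\Sigma^{-1}J)\,D\beta.$$

If the inequality fails, there are $\theta_k\in\Theta_P$ with $\rho_k=\|y_{\theta_k}\|_\infty>0$ and $\|F_{\theta_k}\|/\rho_k\to0$. By the first identity, the functions $(\Sigma_k-\Sigma_0)\beta/\rho_k$ form a bounded sequence in a finite-dimensional space. Along a subsequence they converge, and so does $\Sigma_k$. By the second identity, $y_{\theta_k}/\rho_k$ then converges uniformly to a continuous $y$ with $\|y\|_\infty=1$.

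By (A.2), $y(t)^T\kappa_t(\omega)$ is the $L^2$ limit of the kernels $\beta_{\Sigma_k}(t)^T(g_k-g_0)(u)/\rho_k$. These are free of $v$ and have rank at most $p$ over the reals. Both properties pass to $L^2$ limits. By continuity in $t$, all the functions $y(t)^T\kappa_t$ are therefore free of $v$ and lie in one real space of dimension at most $p$. But separating times in an interval where $y\ne0$ give $p+1$ linearly independent functions of this form, a contradiction.

*Identification.* Let a second model, with parameters $b'$ and $\theta'$, give the same distribution of the data. Conditions (I1) and (I2) do not involve $B$, so we may take $B$ large enough for both models. The functions $m[\zeta]$ in (2.3) agree for almost every $t$, and hence for every $t$. Therefore $\theta'\in\Theta_P$, $F_{\theta'}=0$, and $b'=b_{\Sigma'}$. Under (I1) we conclude that $\theta'=\theta_0$, and under either condition that $b'=b$. ∎

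**Proof of Theorem 2.** Theorem 1 shows that (ii) implies (i).

Suppose that (ii) fails. Then no two points $t,t'$ of the relatively open set $\mathcal T$ are separating. Since $\kappa_t=\mathrm iu+o(|\omega|)$, a nontrivial relation $c_0\kappa_t+c_1\kappa_{t'}=0$ must have $c_0=-c_1\ne0$. Hence each $\kappa_t$ with $t\in\mathcal T$ agrees near the origin with one function $\kappa(u)$.

Write $X(t)=a_0(t)+a_1(t)^TZ+L(t)$, and let $\phi_t$ be the characteristic function of $(L(t),Z)$. Then

$$\kappa_t(u,v)=-\mathrm i\,\Gamma(t)^{-1}(\partial_1\log\phi_t)\{u,v+ua_1(t)\}.$$

Integrating in the first argument gives, near the origin,

$$\log\phi_t(u,v)=\log\phi_t(0,v)+\mathrm i\,\Gamma(t)\int_0^u\kappa(x)\,dx.$$

So the cumulants of $L(t)$ are proportional to $\Gamma(t)$, and $\phi_t(u,v)=\phi_t(u,0)\phi_t(0,v)$ near the origin. By analyticity the factorization holds everywhere. This is (E), so (iii) implies (ii).

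Now suppose that (E) holds, and fix $t_*\in\mathcal T$. Let $\eta$ be a subject-level variable with the distribution of $L(t_*)$, independent of $(X,Z,Y)$. Let $\zeta(t)$ be standard normal errors, independent of each other and of everything else. For $t\in\mathcal T$, proportionality of the cumulants gives

$$E\big[\{\Gamma(t_*)L(t)-\Gamma(t)\eta\}\,e^{\mathrm iu\{L(t)+\eta\}}\big]=0$$

near $u=0$, and by analyticity for all real $u$. Since $(L(t),\eta)$ is independent of $Z$, it follows that

$$E\{L(t)\mid X(t)+\eta,Z\}=\frac{\Gamma(t)}{\Gamma(t)+\Gamma(t_*)}\{L(t)+\eta\}.$$

Thus $E\{Y(t)\mid X(t)+\eta,Z\}$ is linear, with slope $\beta(t)\Gamma(t)/\{\Gamma(t)+\Gamma(t_*)\}$. This is also true for $t\notin\mathcal T$, where the slope is zero.

One model has predictor $X$ and error $\eta+\zeta$. The other has predictor $X+\eta$, error $\zeta$, and coefficient vector $\{G+\Gamma(t_*)JJ^T\}^{-1}Gb$. Both satisfy (2.1), (ME), and, for large $B$, Assumptions (A). They produce the same process $(W,Z,Y)$. This proves the last assertion and shows that (i) implies (iii). ∎

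**Proof of Theorem 3.** *Step 1: second moments.* We use the inequality of Fuk and Nagaev (1971): for independent centered variables $\xi_i$,

$$P\Big(\Big|\sum\xi_i\Big|>x\Big)\le Cx^{-4}\sum E\xi_i^4+2\exp\Big(-cx^2\Big/\sum E\xi_i^2\Big).$$

Let $\zeta$ be an entry of $\widetilde U\widetilde U^T$ or $\widetilde UY$, and let $h$ be the bandwidth in Step 1 of the procedure. On each cell, $\hat m[\zeta]-E\hat m[\zeta]$ is a combination, with bounded weights, of $2\ell+1$ sums $(nh)^{-1}\sum_i\xi_i$ over subjects. By (A1) and (SD), $E\xi_i^2+E\xi_i^4\le Ch$.

Take $x=C'(nh\log n)^{1/2}$ with $C'$ large, and add the bounds over the $1/h$ cells. The total is $O\{1/(nh^2\log^2n)\}+o(1)$, which tends to zero because $s\ge1/2$. The bias is at most $Ch^s$. Hence the event

$$\mathcal E=\Big\{\sup_{|\Sigma|\le B^2}\|\widehat{\mathcal X}_\Sigma-\mathcal X_\Sigma\|_\infty+\|\widehat\Xi-\Xi\|_\infty\le C\tau_n\Big\}$$

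has probability tending to one, uniformly over models. For large $n$, on $\mathcal E$ we have $\theta_0\in\widehat\Theta\subset\Theta_P$ and

$$\|\hat b-b_{\widehat\Sigma}\|_\infty+\|\hat b^{\,\mathrm{or}}-b\|_\infty\le C\tau_n,\qquad\|\hat b-\hat b^{\,\mathrm{or}}\|_\infty\le C|\widehat\Sigma-\Sigma_0|.\tag{A.4}$$

*Step 2: bias of the determinants.* Fix $h\in\mathcal H$. Expanding the determinant gives a finite sum

$$\widehat F_\theta^{(a)}(t,\omega)=\sum_k\pi_k\{\Sigma,g(u)\}\,\widehat H_k^{(a)}(t,\omega),\qquad a=1,2.$$

Each $\pi_k$ is a signed monomial. Each $\widehat H_k^{(a)}$ is a product of $d+1$ smoothers from different groups and does not involve $\theta$. On $\Theta$ the $\pi_k$ are bounded and Lipschitz in $\{\Sigma,g(u)\}$.

By independence of the groups, $\bar H_k=E\widehat H_k^{(a)}$ is a product of functions $\Pi_hm[\zeta]$, and

$$\bar F_\theta:=E\widehat F_\theta^{(a)}=\det(\Pi_hR_\theta).$$

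Each $\bar H_k$ is uniformly within $Ch^s$ of the corresponding unsmoothed product. Since $F_{\theta_0}=0$,

$$\|\bar F_\theta-\bar F_{\theta_0}-F_\theta\|\le Ch^s\|\theta-\theta_0\|.\tag{A.5}$$

At $\theta_0$ the bias is of smaller order than $h^s$. To see this, let $x$ and $y$ have bounded $C^s$ norms. On a cell, write $x=x_0+x_1$ and $y=y_0+y_1$, where $x_0,y_0$ are Taylor polynomials of degree $\ell$ and $x_1,y_1=O(h^s)$. Because $\Pi_h$ reproduces $x_0$, $y_0$, and $x_0y_0$,

$$\begin{aligned}\Pi_h(xy)-\Pi_hx\,\Pi_hy={}&\{\Pi_h(x_0y_1)-x_0\Pi_hy_1\}+\{\Pi_h(y_0x_1)-y_0\Pi_hx_1\}\\&+\{\Pi_h(x_1y_1)-\Pi_hx_1\,\Pi_hy_1\}.\end{aligned}$$

The first two terms are unchanged when constants are subtracted from $x_0$ and $y_0$, so they are $O(h^{s+1})$. The third is $O(h^{2s})$. The total is therefore $O(h^{s+1/2})$.

Apply this to the identity $R_{\theta_0}(b^T,-1)^T=0$. It gives $(\Pi_hR_{\theta_0})(\Pi_hb^T,-1)^T=O(h^{s+1/2})$, so a column operation makes the last column of $\Pi_hR_{\theta_0}$ of this order. Hence

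$$\|\bar F_{\theta_0}\|\le Ch^{s+1/2}\le Cn^{-1/2}.\tag{A.6}$$

*Step 3: fluctuations of the determinants.* Let $N(t)$ be the number of visits of a subject in the cell containing $t$. For each smoother above, the covariance between its values at $t$ and $t'$ is bounded in modulus by

$$\varrho(t,t')=Cn^{-1}\big[1+h^{-2}E\{N(t)N(t')\}\big].$$

The sum of $E\{N(t)N(t')\}$ over the cells of $t'$ is at most $\bar NBh$. Thus

$$\sup\varrho\le\frac C{nh}\le C,\qquad\sup_t\int\varrho(t,t')\,dt'\le\frac Cn.\tag{A.7}$$

Consider a product of independent smoothers with means $m_j,m_j'$ at $t,t'$ and covariances $c_j$. Its covariance is $\prod_j(m_j\overline{m_j'}+c_j)-\prod_jm_j\overline{m_j'}$. The means are bounded, so the covariance of $\xi_k^{(a)}=\widehat H_k^{(a)}-\bar H_k$, at fixed $\omega$, is bounded by $C\varrho$.

For each $\omega$, let $\mathsf P_\omega$ project $L^2[0,1]$ onto the complex span of the functions $\bar H_k(\cdot,\omega)$. This space is nonrandom and has bounded dimension. Define

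$$V_{1h}^2=\sum_{a,k}\int\|\mathsf P_\omega\xi_k^{(a)}(\cdot,\omega)\|^2d\omega,\qquad V_{2h}^2=\sum_{k,k'}\int\Big|\int\xi_k^{(1)}\,\overline{\xi_{k'}^{(2)}}\,dt\Big|^2d\omega.$$

By (A.7), the inner product of $\xi_k^{(a)}(\cdot,\omega)$ with a fixed unit vector has second moment at most $C/n$. Using also the independence of the two copies, we obtain

$$EV_{1h}^2\le\frac Cn,\qquad EV_{2h}^2\le C\iint\varrho^2\le\frac C{n^2h}.\tag{A.8}$$

Write $\xi_\theta^{(a)}=\widehat F_\theta^{(a)}-\bar F_\theta$. The coefficients $\pi_k$ do not depend on $t$, so $\bar F_\theta(\cdot,\omega)$ lies in the range of $\mathsf P_\omega$. The Cauchy–Schwarz inequality gives, simultaneously for all $\theta\in\Theta$,

$$|\langle\bar F_\theta,\xi_\theta^{(a)}\rangle|\le CV_{1h}\|\bar F_\theta\|,\qquad\big|\langle\xi_\theta^{(1)},\xi_\theta^{(2)}\rangle-\langle\xi_{\theta_0}^{(1)},\xi_{\theta_0}^{(2)}\rangle\big|\le CV_{2h}\|\theta-\theta_0\|.\tag{A.9}$$

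*Step 4: a fixed bandwidth.* Put $\lambda=\lambda(P)$ and $\delta_h=\|\hat\theta_h-\theta_0\|$. On $\mathcal E$ we have $\widehat Q_h(\hat\theta_h)\le\widehat Q_h(\theta_0)+1/n$. By (A.6) and (A.9),

$$\|\bar F_{\hat\theta_h}\|^2\le C\big\{n^{-1}+V_{1h}(\|\bar F_{\hat\theta_h}\|+n^{-1/2})+V_{2h}\delta_h\big\}.$$

Solving this quadratic inequality, and then using (A.5) and (2.5), we obtain

$$\lambda\delta_h\le\|F_{\hat\theta_h}\|\le C_1\big\{h^s\delta_h+n^{-1/2}+V_{1h}+(V_{2h}\delta_h)^{1/2}\big\}.\tag{A.10}$$

If $C_1h^s\le\lambda/2$, this gives $\delta_h\le C\{(n^{-1/2}+V_{1h})/\lambda+V_{2h}/\lambda^2\}$. By (A.8),

$$E(\delta_h^2\,1_{\mathcal E})\le Cw_h^2,\qquad w_h=\frac1{\lambda\sqrt n}+\frac1{\lambda^2n\sqrt h}.\tag{A.11}$$

*Step 5: the selected bandwidth.* Fix $\gamma\in(0,1)$ with $C_1\gamma\le1/2$. If no $h\in\mathcal H$ has $h^s\le\gamma\lambda$, then $\lambda\le C_\gamma n^{-2s/(4s+1)}$. In that case $r_n(\lambda)$ is bounded below, and the bound for $\hat\theta$ follows from the boundedness of $\Theta$.

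Otherwise, let $h_*$ be the largest such $h$. Since $\sqrt n\,h^{s+1/2}\le1$ on $\mathcal H$, we have $w_h/z_h\le2h^s/\lambda$ for $h\le h_*$. By Markov's inequality and a geometric sum,

$$P(\mathcal E,\ \delta_h>z_h\text{ for some }h\le h_*)\le C\gamma^2.$$

On the rest of $\mathcal E$, the bandwidth $h_*$ passes the test in Step 4 of the procedure. Hence $\hat h\ge h_*$ and $\|\hat\theta-\theta_0\|\le3z_{h_*}$. There are two cases.

- If $h_*<\max\mathcal H$, then $(2h_*)^s>\gamma\lambda$, so $z_{h_*}\le C_\gamma/(n\lambda^{2+1/(2s)})$.
- If $h_*=\max\mathcal H$, then $\hat h=h_*$ and $(nh_*)^{-1/2}\le Ch_*^s\le C\lambda$. Thus $w_{h_*}\le C/(\lambda\sqrt n)$, and we apply Markov's inequality to (A.11).

Taking $\gamma$ small, and using the boundedness of $\Theta$ and (A.4), proves part (a).

Under (I1), part (b) follows from part (a) and Theorem 1(a). Under (I2), note that (A.8) gives

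$$\max_{h\in\mathcal H}V_{1h}=O_p\{(\log n/n)^{1/2}\},\qquad\max_{h\in\mathcal H}V_{2h}=O_p(n^{-4s/(4s+1)}).$$

Since $\delta_h\le C$, the second inequality in (A.10) shows that $\|F_{\hat\theta}\|=O_p(n^{-s/(2s+1)})$. Theorem 1(b) and (A.4) complete the proof. ∎

**Proof of Theorem 4.** *Step 1: a family of models.* Choose disjoint closed dyadic intervals $I_0,\dots,I_p$. Choose a smooth function $\rho:[0,1]\to\mathbb R^p$ with $|\rho|\le1$ that vanishes on $I_0$ and equals the $l$th unit vector on $I_l$ for $l\ge1$. Let $w\ne0$ be smooth and supported in $(0,1)$, with $|w|\le1$ and $\int w=0$.

For small $a\in(0,1/2]$, let $h$ be the power of two with $a^{1/s}\le h<2a^{1/s}$. Given signs $\varsigma_k=\pm1$, put

$$a_\varsigma(t)=a\sum_{k=0}^{1/h-1}\varsigma_k\,w(t/h-k),\qquad\psi(x)=\frac1{7p}\sum_{l=1}^p\big(2\sin x_l-e^{3/2}\sin2x_l\big).$$

The functions $a_\varsigma$ have bounded $C^s$ norms. The function $\psi$ is odd and Lipschitz, with $|\psi|\le1$. It is orthogonal to linear functions under the standard normal density $\varphi$ on $\mathbb R^p$. Therefore $\varphi\{1+a_\varsigma(t)\psi\}$ is a density with mean zero and identity covariance. Let $\xi(t)$ have this density.

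For $\nu\in[1,2]$, set

$$X(t)=\sqrt\nu\,\xi(t),\qquad Y(t)=\frac{\rho(t)^TX(t)}\nu+\Big(2-\frac{|\rho(t)|^2}\nu\Big)^{1/2}e(t),\qquad\varepsilon(t)\sim N\{0,(3-\nu)I\}.$$

Here $e(t)$ and $Z$ are standard normal, $\xi,e,\varepsilon,Z$ are mutually independent, and the errors are independent across visits. These models have $\beta=\rho/\nu$ and satisfy Assumptions (A) when $B$ is large.

It remains to specify the dependence over time. Since visit times are distinct, there is $\Delta_n>0$ such that, with probability at least $0.99$, no subject has two visits within $\Delta_n$. Convolving white noise with a smooth kernel of small support gives processes with standard normal marginals that are independent at distances exceeding $\Delta_n$. Take $e$ to be one such process, and obtain $\xi$ from $p$ others by the conditional quantile transformation.

The distribution of the data is then within total variation $0.01$ of the one in which the pairs $(W,Y)$ at all visits are independent given the times. It suffices to prove the bounds for the latter with probability $1/4$. We may ignore $Z$, which is independent of everything else and has a fixed distribution.

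*Step 2: their identification strength.* The characteristic function of $X(t)$ is

$$e^{-\nu|u|^2/2}\Big[1+\frac{\mathrm i\,a_\varsigma(t)}{7p\sqrt e}\sum_l\big\{2\sinh(\sqrt\nu u_l)-\sinh(2\sqrt\nu u_l)\big\}\Big].$$

Hence $\kappa_t=\mathrm iu+a_\varsigma(t)k_\nu(u)+O(a^2)$ uniformly on $\Omega$. The $l$th coordinate of $k_\nu$ is a nonzero multiple of $\cosh(\sqrt\nu u_l)-\cosh(2\sqrt\nu u_l)$. These coordinates are linearly independent, so by compactness $\|x^Tk_\nu\|\ge c|x|$ for all $x\in\mathbb R^p$ and $\nu\in[1,2]$.

Let $\theta\in\Theta_P$ and $D=\Sigma-\Sigma_0$. For $l\ge1$, the vector $\beta_\Sigma$ is constant on $I_l$ and equals the $l$th column $x_l$ of $(3I-\Sigma)^{-1}$. This matrix and its inverse are bounded on $\Theta_P$.

Restrict (A.2) to $I_l$, and subtract from the function inside the modulus its mean over $t\in I_l$. This cannot increase the $L^2$ norm, and it removes both $g-g_0$ and $\mathrm iu$. Since $a_\varsigma$ has mean zero and norm of order $a$ on $I_l$,

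$$\|F_\theta\|\ge(ca-Ca^2)\,|Dx_l|.$$

For small $a$ it follows that $|D|\le C\|F_\theta\|/a$. Using (A.2) again gives $\|g-g_0\|\le C(\|F_\theta\|+|D|)$. Thus $\lambda(P)\ge c_0a$ for a constant $c_0>0$, and we take $a=\lambda/c_0$. This argument does not use the values of $\rho$ on $I_0$.

*Step 3: the term $(\lambda\sqrt n)^{-1}$.* When $a_\varsigma(t)=0$, the pair $O=(W(t),Y(t))$ is centered Gaussian with $\mathrm{var}(W)=3I$, $\mathrm{cov}(W,Y)=\rho(t)$, and $\mathrm{var}(Y)=2$. Its distribution $Q_t$ does not depend on $\nu$. In general, $O$ has density $1+a_\varsigma(t)H_{\nu,t}$ with respect to $Q_t$, where $H_{\nu,t}=E\{\psi(\xi)\mid O\}$ is computed in the Gaussian model.

In that model, the conditional law of $\xi$ given $O$ is $N(M_1O,M_2^2)$. The matrices $M_1$ and $M_2\succ0$ are smooth in $(\nu,\rho(t))$, because the joint covariance of $(\xi,O)$ is nonsingular. Since $\psi$ is Lipschitz,

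$$|H_{\nu,t}|\le1,\qquad\int H_{\nu,t}\,dQ_t=0,\qquad\|H_{1+\delta,t}-H_{1,t}\|_{L^2(Q_t)}\le C\delta.\tag{A.12}$$

The choices $\nu=1$ and $\nu=1+\delta$ separate both $b$ and $\Sigma_0$ by at least $\delta/2$. If the two distributions of the data are within total variation $1/2$, then every estimator has error at least $\delta/4$ with probability at least $1/4$ under one of them. The same conclusion holds if the two distributions are mixtures over the signs.

With the signs fixed, (A.12) bounds the squared Hellinger distance by $Cna^2\delta^2$. We may therefore take $\delta=c\min\{1,(a\sqrt n)^{-1}\}$.

*Step 4: the term $(n\lambda^{2+1/(2s)})^{-1}$.* This term is of order $(na^2\sqrt h)^{-1}$. If $na^2h\ge1$, it is covered by Step 3. If $nh<1$, then $a\le h^s\le n^{-1/2}$, and Step 3 already gives a constant lower bound. So assume that $na^2h<1\le nh$.

Draw the signs independently and uniformly, and condition on the visit times. The observations in different cells are then independent. Consider a cell containing $M$ visits, with amplitudes $|a_j|\le a$. Relative to the product of the corresponding $Q_t$, its observations have density

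$$p_\nu=\frac12\sum_{\pm}\prod_{j=1}^M(1\pm a_jH_{\nu,j})=\sum_{|S|\text{ even}}\ \prod_{j\in S}a_jH_{\nu,j},$$

where $S$ ranges over subsets of $\{1,\dots,M\}$. The arithmetic–geometric mean inequality gives $p_\nu\ge(1-a^2)^{M/2}\ge e^{-Ma^2}$.

Terms indexed by different sets $S$ are orthogonal. Telescoping each product and using (A.12),

$$\|p_{1+\delta}-p_1\|^2\le C\delta^2\sum_{k\ge2}\frac{k^2(Ma^2)^k}{k!}\le C\delta^2a^4M^2e^{Ma^2}.$$

The squared Hellinger distance for the cell is thus at most $C\delta^2a^4M^2e^{2Ma^2}$.

Now $M\le\bar NM'$, where $M'$ is binomial with mean $\mu\le Bnh$. With $y=2\bar Na^2$,

$$E(M'^2e^{yM'})\le(\mu e^y+\mu^2e^{2y})\exp\{\mu(e^y-1)\}\le Cn^2h^2,$$

because $na^2h<1\le nh$. Adding over the $1/h$ cells and averaging over the times bounds the squared Hellinger distance between the two mixtures by $C\delta^2a^4n^2h$. We may therefore take $\delta=c\min\{1,(na^2\sqrt h)^{-1}\}$. Together with Step 3, this gives the lower bound $c\,r_n(\lambda)$ for both $b$ and $\Sigma_0$.

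*Step 5: the term $\tau_n$.* Fix $\nu=1$ and the signs. Divide $I_0$ into $K$ intervals of length of order $\tau_n^{1/s}$. Form $K$ alternatives by adding to the first coordinate of $\rho$, on one interval at a time, a rescaled copy of $w$ multiplied by $c_1\tau_n$. For small $c_1$ these models satisfy Assumptions (A), and by Step 2 they have $\lambda(P)\ge\lambda$. Their slopes are separated by $c_1\tau_n\|w\|_\infty$ in the supremum norm.

Even if $X$ is observed at the visits, the Kullback–Leibler divergence of each alternative from the unmodified model is at most

$$Cc_1^2\,n\,\tau_n^{2+1/s}=Cc_1^2\log n.$$

Since $\log K\ge c\log n$, Fano's inequality (Tsybakov (2009), Chapter 2) gives an error probability of at least $1/2$ when $c_1$ is small and $n$ is large. Taking the largest of the three lower bounds completes the proof. ∎
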